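# SUPERPOLYNOMIAL GAINS AND LIMITS OF SEQUENTIAL SAMPLING IN DYNAMIC STOCHASTIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the sequential growth of a scenario tree can reduce the number of scenarios needed to find the value of a $T$-stage stochastic programme to within $\varepsilon$. The data process may have arbitrary dependence and is accessible only through a conditional simulator. For programmes with three controlled states, two actions and total reward in $[0,1]$, no sampling scheme has worst-case cost polynomial in $T$ and $1/\varepsilon$. At $T=1/\varepsilon=N$ we construct a class of such programmes for which the best sequential scheme uses $N^{(1/4+o(1))\log_2\log_2N}$ scenarios, while the best tree fixed in advance uses $N^{(1/4+o(1))\log_2N}$. The sequential lower bound also holds for the first decision and for the expected value of perfect information. Finally, we treat frictionless long-only maximization of expected terminal wealth, with between $2$ and $T$ assets, net returns bounded by $T^{-1/2}$ and drifts bounded by $1/T$. For small $\varepsilon$ and $T\ge1/\varepsilon$ its worst-case cost is $T^{\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))}$, with or without sequential sampling.

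## 1. INTRODUCTION

This paper concerns the number of scenarios that a dynamic stochastic programme requires when the scenario tree may be grown in response to what has been sampled. Dempster [7] proposed growing it according to the *expected value of perfect information* (EVPI), and tested the proposal on a three-asset investment problem. Two questions lie behind that work. Can sequential sampling do substantially better than every tree designed in advance? And if the controlled part of the problem is small, can it reduce the cost to a polynomial in the horizon and the inverse accuracy? We answer the first question affirmatively and the second negatively.

The classical exponential estimates of Shapiro [16] and Reaiche [14] concern one method, conditional sample average approximation. The lower bound of Kearns, Mansour and Ng [12] covers all methods, but uses exponentially many controlled states. On the positive side, Chen and Goldberg [6] solve optimal stopping at a cost polynomial in $T$ for each fixed $\varepsilon$. Related results hold for packing and convex problems with error proportional to $T$ [5, 17]. Conversely, multilevel methods have cost polynomial in $1/\varepsilon$ for each fixed horizon [15] or discount factor [1], and the model of [15] includes finite-state control. Our results show that the two kinds of guarantee cannot be merged into one polynomial, even with three controlled states.

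Section 2 constructs data processes whose single scenarios conceal when information arrives, a phenomenon studied by Hoover and Keisler [10]. Section 3 bounds what any sampling scheme can learn about them. Its composition argument adapts an idea from randomized query complexity [2, 9], namely to postpone reading a bit until the simulation depends on it. Section 4 proves the three-state results. Section 5 determines the cost of an investment problem of the type considered in [7, §8], and §6 records what remains open. We first fix the model.

The *data process* $\omega=(\omega_1,\dots,\omega_T)$ has an unknown law, given by Borel transition kernels. A history $\omega^t$ is a *node*, $\omega^0$ is the root, and $\mathbb E_t$ is expectation given $\omega^t$. The decision $x_t$, $0\le t<T$, is a function of $\omega^t$. The objective and constraints are known, and $\pi_0$ denotes the optimal expected value. One *call* to the simulator takes any node and returns a full scenario drawn from the conditional law given that node.

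A *sequential scheme* is a randomized algorithm which may choose each call in the light of all earlier output. The algorithms of [7] are of this kind. A *fixed scheme* decides before sampling, possibly at random, from which earlier scenario and date each call will branch. Conditional sample average approximation is of this kind, as are multilevel estimators with data-independent levels. Neither kind is restricted in its computation.

For a class $\mathcal C$ of programmes, let $n_{\rm seq}(\mathcal C,\varepsilon)$ be the least $n$ for which some sequential scheme, making at most $n$ calls, returns $\hat\pi$ with

$$\mathbb P(|\hat\pi-\pi_0|\le\varepsilon)\ge 3/4\quad\text{for every member of }\mathcal C .$$

Define $n_{\rm fix}(\mathcal C,\varepsilon)$ in the same way with fixed schemes.

A *three-state programme* has a controlled state $y_t$ in a three-point set, actions $x_t\in\{0,1\}$, dynamics $y_{t+1}=\psi_t(y_t,x_t,\omega_{t+1})$ and rewards $r_t(y_t,x_t,\omega_{t+1})$. The total reward must lie in $[0,1]$ for every sequence of actions. Throughout, $c$ and $C$ are positive absolute constants.

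## 2. DATA PROCESSES WITH CONCEALED INFORMATION

Fix integers $k\ge1$, $m\ge5$ and $K\ge1$, and put $T_0:=k(m+1)$. Up to date $T_0$ the observations are independent and uniform on $\{1,\dots,K\}\times\{-1,1\}$. We call their two components the *label* and the *coin*. Every node at date $T_0$ carries a bit, and all later observations equal the bit of $\omega^{T_0}$. The law of the data is thus specified by a table of bits. We draw this table at random, once, before any scheme is run.

Divide the first $T_0$ steps into $k$ *rounds* of $m+1$ steps, numbered $k,k-1,\dots,1$ in order of occurrence. A node at the start of round $j$ has *level* $j$, and a node at date $T_0$ has level $0$. Each such node $v$ receives a bit $b(v)$. The root bit is uniform, and the others are generated round by round.

Consider the round that starts at $v$, and write a path through it as $v,w_0,w_1,\dots,w_m$. The step from $v$ to $w_0$ is idle. For $1\le t\le m$, step $t$ leads from $w_{t-1}$ to $w_t$ and shows the coin $\xi_t$. Give every descendant $w$ of $v$ in this round an independent uniform sign $s(w)\in\{-1,1\}$. The *increments* along the path are

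$$X_t:=\begin{cases}s(w_{t-1})\,\xi_t&\text{if }b(v)=1,\\ s(w_t)&\text{if }b(v)=0,\end{cases}\qquad 1\le t\le m. \tag{1}$$

On a single path these are fair signs, independent of each other and of the coins, for either value of $b(v)$. The bit determines whether one can foresee how the next coin will move the increment.

The bits at the end of the round are set by one of two *readouts*.

**Readout A.** Draw $\theta=\theta(v)$ uniformly from $\{1,\dots,m-1\}$, and put $b(w_m):=\mathbf 1\{X_\theta=1\}$.

**Readout B.** Draw an independent uniform $U(w_m)\in[0,1]$ for each end node, and put

$$b(w_m):=\mathbf 1\Big\{U(w_m)\le\chi\Big(m^{-1/2}\sum_{t=1}^mX_t\Big)\Big\},\qquad \chi(x):=\min\{1,\max\{0,\tfrac12+\tfrac x4\}\}.$$

The root bit and the independent variables $s,\theta,U$ are called *marks*. They are not shown to a sampling scheme. An optimal policy, however, may depend on the law of the data. To compute its value we use the *limit model*, in which the marks of a node are drawn afresh, and shown to the decision maker, when that node is reached. This model does not depend on $K$.

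**Lemma 1.** *Consider a programme with finitely many states and actions whose values satisfy*

$$V_t(y)=\max_x\mathbb E_t[\,r+R\,V_{t+1}(y')\,],\qquad t<T_0 .$$

*Suppose that $r$, $R$ and $y'$ depend only on $t,y,x$ and the next coin, and that $V_{T_0}$ depends only on the state and the bit. Then, as $K\to\infty$, the difference between $\pi_0$ and the value of the limit model at the root marks tends to zero in probability.*

**Proof.** Let $V_t^\infty$ be the limit value, evaluated at the coins and marks on the path to a node. It is bounded independently of $K$. Let $e_t$ be the maximum of $\mathbb E|V_t-V_t^\infty|$ over nodes and states, so that $e_{T_0}=0$.

A node has $K$ children with each coin. Given the marks on its path, the marks of these children are independent and have the law prescribed by the limit model. For each action, the average of $r+RV^\infty_{t+1}$ over the children therefore differs from its expectation in the limit model by $O(K^{-1/2})$ in mean square norm. Hence $e_t\le A(e_{t+1}+K^{-1/2})$ with $A$ independent of $K$, and $e_0\to0$. $\square$

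## 3. WHAT A SAMPLING SCHEME CAN LEARN

Let $g$ be a random table of bits whose law $\mu_b$ depends on a bit $b$. A *sampler* for $g$ is a randomized online procedure which answers successive requests for entries of the table. It is not told $b$ initially, but may *ask* for it once. We require exactness: for either $b$ and every fixed sequence of requests, the answers have the same joint law as the entries of $g\sim\mu_b$.

Exactness extends to adaptive requests. Indeed, the probability of a string of answers equals its probability under the fixed request sequence that it induces.

A *requester* is an adaptive procedure which makes boundedly many requests and whose own randomness is independent of the sampler's. Let $Q$ count its requests up to and including the one at which the sampler asks, or all of them if it never asks. The sampler has *rate* $\gamma$ if

$$\mathbb P(\text{it asks})\le\gamma\,\mathbb EQ\quad\text{for every requester.} \tag{2}$$

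It has *oblivious rate* $\gamma$ if $\mathbb P(\text{it asks})\le\gamma n$ for every fixed sequence of $n$ requests.

**Lemma 2 (One round).** *Consider the table of bits at the end of one round, with parameter $b=b(v)$. For readout A it has a sampler of rate $2/L$ and oblivious rate $1/(m-1)$, where*

$$L:=\lfloor\tfrac12\log_2(m-1)\rfloor .$$

*For readout B it has a sampler of rate $\frac32m^{-1/4}$.*

**Proof.** The sampler maintains the tree formed by the requested paths. Among the edges in steps $1,\dots,m$, call the first edge added out of a node *plain* and any later edge out of that node *sensitive*. The first request creates no sensitive edge. Each later request creates at most one, at the step where it leaves the existing tree. Repeated requests receive their earlier answers.

Give each new edge two increments, $X^0$ and $X^1$. On a plain edge both equal one fresh uniform sign. On a sensitive edge with coin $\xi$, let $X^0$ be a fresh uniform sign and put $X^1:=\bar X\bar\xi\xi$. Here $\bar X$ and $\bar\xi$ belong to the plain edge out of the same node.

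The $X^0$ are independent uniform signs. The $X^1$ have the form $s(w)\xi$, where the signs $s(w)=\bar X\bar\xi$ are independent and uniform. Thus the family $X^b$ has the law (1). The sampler will always return the readout of $X^b$, so it is exact.

*Readout A.* The sampler draws $\theta$ and asks for $b$ when a requested path first has a sensitive edge in step $\theta$. That edge must be new, so this request leaves the existing tree at step $\theta$. For a fixed sequence of $n$ requests, the probability of this is at most $n/(m-1)$.

For an adaptive requester, condition on its own randomness, and suppose that it makes at least one request. The step at which its $i$th request leaves the tree is a function of $i-1$ binary answers. Over all possible answers, the first $L$ requests can therefore leave the tree at fewer than $2^L$ different steps. This set of steps does not depend on $\theta$. Since $m-1\ge4^L$ and $Q\ge1$,

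$$\mathbb P(\text{it asks})\le\frac{2^L}{m-1}+\mathbb P(Q>L)\le\frac1L+\frac{\mathbb EQ}L\le\frac2L\,\mathbb EQ .$$

*Readout B.* For each new end node the sampler draws $U$, computes the readouts of both $X^0$ and $X^1$, and asks for $b$ if they differ. The $i$th path contains at most $i-1$ sensitive edges. Since $\chi$ is $\frac14$-Lipschitz, the two thresholds differ by at most $(i-1)/(2\sqrt m)$. Consequently

$$\mathbb P(\text{it asks})\le\sum_{i\le m^{1/4}}\mathbb P(Q\ge i)\frac{i-1}{2\sqrt m}+\mathbb P(Q>m^{1/4})\le\frac32m^{-1/4}\,\mathbb EQ .\qquad\square$$

**Lemma 3 (Composition).** *If the one-round table has a sampler of rate $\gamma$, then the table of level $0$ bits, with the root bit as parameter, has a sampler of rate $\gamma^k$. The same holds for oblivious rates.*

**Proof.** We construct a sampler $\Sigma_j$ for the level $0$ bits below a level $j$ node. The sampler $\Sigma_0$ asks at its first request, so both of its rates are $1$.

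For $j\ge1$, take a one-round sampler $\Gamma$ and an independent copy $\Sigma^w$ of $\Sigma_{j-1}$ for each end node $w$ of the round. A request for a node below $w$ is passed to $\Sigma^w$. If $\Sigma^w$ asks for its bit, the entry $w$ is requested from $\Gamma$. The composite asks precisely when $\Gamma$ does.

To check exactness, fix the request sequence and the bit. The copies together form a requester for $\Gamma$. We may therefore replace $\Gamma$ by a one-round table drawn in advance, independently of the copies. Given that table, the copies run independently with fixed bits. Their answers have the required law by induction.

To bound the rate, halt the whole system when $\Gamma$ asks. The number of requests made to $\Gamma$ equals the number of copies that have asked. By (2),

$$\mathbb P(\Gamma\text{ asks})\le\gamma\sum_w\mathbb P(\Sigma^w\text{ asks}).$$

Until $\Sigma^w$ asks, it affects the rest of the system only through its answers. The rest of the system is thus a requester for $\Sigma^w$. If $Q_w$ is the corresponding count, induction gives $\mathbb P(\Sigma^w\text{ asks})\le\gamma^{j-1}\mathbb EQ_w$. Since $\sum_wQ_w\le Q$, the composite has rate $\gamma^j$.

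Finally, fix a sequence of $n$ requests, of which $n_w$ go to $\Sigma^w$, and let $\gamma$ now be the oblivious rate. Whether and when $\Sigma^w$ asks depends only on these requests and its own randomness. The sequence presented to $\Gamma$, without halting, is therefore independent of the randomness of $\Gamma$. Its expected length is at most $\sum_w\gamma^{j-1}n_w$, so $\Gamma$ asks with probability at most $\gamma^jn$. $\square$

**Lemma 4.** *Suppose that the one-round table has a sampler of rate $\gamma$. A sequential scheme which makes at most $n$ calls and guesses the root bit with probability at least $2/3$, averaged over the marks, satisfies $n\ge\gamma^{-k}/3$. For a fixed scheme the same holds with the oblivious rate.*

**Proof.** Each call can be served by drawing the missing labels and coins and requesting one level $0$ bit. For a fixed scheme these requests are independent of the answers. Run the scheme against the sampler of Lemma 3. Until the sampler asks, the run does not depend on the root bit. The probability of a correct guess is therefore at most

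$$\tfrac12+\tfrac12\mathbb P(\text{it asks})\le\tfrac12(1+\gamma^kn).\qquad\square$$

## 4. SEQUENTIAL SAMPLING WITH THREE CONTROLLED STATES

**Theorem 1 (Sequential and fixed sampling).** *Let $k\ge1$ and $m\ge5$, and let $L$ be as in Lemma 2. There is a class $\mathcal C$ of three-state programmes with horizon $k(m+1)+1$, differing only in the law of the data, such that for $16^{-k}/100\le\varepsilon\le16^{-k}/4$,*

$$\tfrac13(L/2)^k\le n_{\rm seq}(\mathcal C,\varepsilon)\le(C\log m\,\log\log m)^k,$$

$$\tfrac13(m-1)^k\le n_{\rm fix}(\mathcal C,\varepsilon)\le(Cm\log\log m)^k .$$

**Proof.** We use readout A and proceed in four steps.

*Step 1: the programme.* Define

$$a_j:=16^{-j},\qquad c_0:=0,\qquad z_j:=c_{j-1}+\tfrac12a_{j-1},\qquad c_j:=z_j+\tfrac18a_{j-1}.$$

Then $0\le z_j\le c_j\le2/3$.

The states are *waiting*, *accepted* and *out*, and the initial state is waiting. In any step $t\in\{1,\dots,m\}$ of round $j$, a waiting decision maker may submit an order before seeing $\xi_t$. If $\xi_t=1$ the state becomes accepted. Otherwise it becomes out, with reward $z_j$. Actions have no other effect.

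At the end of the round a waiting decision maker goes out with reward $z_j$, while an accepted one returns to waiting. In the final step, after date $T_0$, a waiting decision maker goes out with the observed bit as reward. A reward is paid only once, so this is a three-state programme.

*Step 2: its value.* We claim that in the limit model the value of waiting at a level $j$ node with bit $b$ is $c_j+a_jb$. This is clear for $j=0$.

Assume the claim for $j-1$, and write $a:=a_{j-1}$. The value received at the end of round $j$, including any reward in that round, is then

$$z_j+\tfrac a2X_\theta\,\mathbf 1\{\text{an order is accepted}\}.$$

By (1), submitting in step $t$ has conditional expected excess over $z_j$ equal to

$$0\quad(t<\theta),\qquad \tfrac a4\,b\,s(w_{\theta-1})\quad(t=\theta),\qquad \tfrac a4X_\theta\quad(t>\theta).$$

Since $\theta<m$, one can let step $\theta$ pass and submit afterwards if $X_\theta=1$. This is worth $a/8$. The optimal excess is therefore $a/8$ when $b=0$. When $b=1$ it is

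$$\mathbb E\max\{\tfrac a4s(w_{\theta-1}),\tfrac a8\}=\tfrac{3a}{16}.$$

This proves the claim. By Lemma 1 we may take $K$ so large that, with $b$ the root bit,

$$|\pi_0-c_k-a_kb|\le a_k/100 \tag{3}$$

except on an event of probability at most $1/400$.

*Step 3: the schemes.* We define a procedure $D_j$ which recovers the bit of a level $j$ node $v$ with error probability at most $1/200$. For the moment suppose that no call repeats a label already drawn at the node from which it starts. The procedure $D_0$ reads the bit from a scenario already sampled.

A *trial at $t$* samples a new node $w_t$ below $v$ and two continuations from $w_t$. It applies $D_{j-1}$ to their two end nodes, thereby estimating $X_\theta$ on each continuation. Given $b(v)$ and $\theta$, different trials are independent. They support two tests.

1. The two values of $X_\theta$ agree surely if $t\ge\theta$, and with probability $1/2$ if $t<\theta$.
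2. For $t=\theta-1$, the two values of $X_\theta\xi_\theta$ agree surely if $b(v)=1$, and with probability $1/2$ if $b(v)=0$.

Allowing for the errors of $D_{j-1}$, each test must distinguish an agreement probability of at least $0.99$ from one of at most $0.51$. Put $J:=\lceil\log_2m\rceil+1$. By Hoeffding's inequality, $r:=\lceil9\log(200J)\rceil$ trials with threshold $3/4$ do this with error at most $1/(200J)$.

The procedure $D_j$ locates $\theta$ by bisection with the first test and then applies the second. It uses at most $J$ tests, so its error is at most $1/200$. Its number of calls satisfies $n_j\le Jr(3+2n_{j-1})$ with $n_0=0$. Hence $n_k\le(5Jr)^k$.

There is also a fixed version, which samples in advance the trials for both tests at every possible $t$. It has the same output law and uses at most $(10mr)^k$ calls.

The probability of a repeated label in the sequential version is at most $n_k^2/K$, which we make less than $1/400$ by increasing $K$. The estimate $c_k+a_kD_k$ is then within $a_k/100$ of $\pi_0$ with probability at least $0.99$, averaged over the marks.

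*Step 4: the class.* Let $G$ be the set of mark configurations for which (3) holds and this estimate fails with conditional probability at most $1/4$. By Markov's inequality,

$$\mathbb P(G)\ge1-\tfrac1{25}-\tfrac1{400}>0.95 .$$

Let $\mathcal C$ consist of the programmes arising from $G$. Both upper bounds follow.

Conversely, on $G$ an estimate within $a_k/4$ of $\pi_0$ identifies $b$, by (3). Any scheme which succeeds on $\mathcal C$ therefore guesses $b$ with probability at least $0.75\cdot0.95>2/3$. Lemmas 2 and 4 give both lower bounds. $\square$

**Corollary 1.** *For horizon $N$ and accuracy $1/N$ there are classes of three-state programmes with*

$$n_{\rm seq}=N^{(1/4+o(1))\log_2\log_2N},\qquad n_{\rm fix}=N^{(1/4+o(1))\log_2N}.$$

*Thus no scheme estimates the value of every three-state programme with a number of calls polynomial in $T$ and $1/\varepsilon$. The sequential lower bound also holds, in the worst case over three-state programmes and with success probability $3/4$, for finding a $1/N$-optimal first decision and for estimating the root EVPI to within $1/N$.*

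**Proof.** Take $k:=\lfloor\log_{16}(N/4)\rfloor$ and $m:=\lfloor(N-2)/k\rfloor-1$, and pad the horizon with idle stages. Then $a_k/100\le1/N\le a_k/4$, and Theorem 1 gives the two formulae.

For the first decision, prepend a stage in which the decision maker may go out with reward $c_k+a_k/2$. On $G$ the two actions differ in value by more than $a_k/4$, and the better one reveals $b$.

The root EVPI is $\varphi_0-\pi_0$, where $\varphi_0$ is the expected optimum under perfect foresight. This is the mean of a known $[0,1]$-valued function of one scenario. Hence $O(N^2)$ calls estimate it to within $a_k/8$ with probability $0.99$. Combined with an EVPI estimate, these calls identify $b$ with probability at least $0.74\cdot0.95>2/3$. Lemma 4 applies, and the extra $O(N^2)$ calls are negligible. $\square$

The programme can be written in two other familiar forms. If the decision maker holds a divisible unit and may submit any waiting fraction, it becomes a multistage linear programme. Its value functions are linear in the amounts held in each state, so its value is unchanged. If a submitted order is recorded as a fourth mode, it becomes an optimal switching problem whose admissible switches depend on the date and the latest coin. The lower bounds apply to both forms.

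## 5. A FINANCIAL EXAMPLE

Let $\mathcal A(T,d)$ be the following class. An investor starts with unit wealth and reallocates it among $d$ assets at dates $0,\dots,T-1$, to maximize expected terminal wealth. There are no short sales, borrowing or transaction costs. The gross returns $R^i_{t+1}$ are observed at date $t+1$ and satisfy, at every node,

$$|R^i_{t+1}-1|\le T^{-1/2},\qquad|\mathbb E_tR^i_{t+1}-1|\le T^{-1}. \tag{4}$$

This is the scaling of a fixed calendar horizon with bounded volatility and drift. The data are otherwise arbitrary, so returns may be predictable, as in [4]. The optimal value per unit of wealth satisfies

$$V_T=1,\qquad V_t=\max_i\mathbb E_t[R^i_{t+1}V_{t+1}],\qquad\pi_0=V_0 .$$

**Theorem 2 (Scenario complexity of asset allocation).** *Put $\kappa:=\log(1/\varepsilon)/\log\log(1/\varepsilon)$. For all sufficiently small $\varepsilon$, all $T\ge1/\varepsilon$ and $2\le d\le T$,*

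$$T^{c\kappa}\le n_{\rm seq}(\mathcal A(T,d),\varepsilon)\le n_{\rm fix}(\mathcal A(T,d),\varepsilon)\le T^{C\kappa}.$$

The lower bound arises from the covariance between current returns and future investment opportunities, which is the source of Merton's hedging demand [13]. The upper bound is a nested Picard iteration in the manner of [3], analysed with a discrete form of the weighted norm of [8]. Polynomial methods are known for related semilinear heat equations [11], but they use Markovian structure which is absent here.

**Proof.** *Lower bound.* Take $k:=\lfloor\kappa\rfloor$ and $m:=\lfloor T/(2k)\rfloor-1$. For small $\varepsilon$ we have $m\ge T/(4k)\ge5$ and $T_0\le T/2$. Use readout B.

Up to date $T_0$, cash returns $1$. The stock returns $1+\xi_t/\sqrt T$ in steps $1,\dots,m$ of each round and $1$ in the idle steps. After date $T_0$ both assets return $1+b/T$ in each step, where $b$ is the level $0$ bit. Any further assets duplicate cash. Conditions (4) hold.

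At level $0$ the value is $c_0+a_0b$, where now $c_0:=1$ and $a_0:=(1+1/T)^{T-T_0}-1\ge1/2$.

Work in the limit model, and consider a round with initial bit $b$. Let $W$ be the growth of wealth over the round and $b'$ the bit at its end. Every policy has $\mathbb EW=1$. Put $p_b:=\max\mathbb E[Wb']$, the maximum being over policies. If the value at level $j-1$ is $c_{j-1}+a_{j-1}b'$ with $a_{j-1}\ge0$, then the value at level $j$ is $c_{j-1}+a_{j-1}p_b$.

When $b=0$, the signs and $U$ determine $b'$ and are independent of the coins. Conditional on them, wealth remains a martingale. Hence $p_0=\mathbb Eb'=1/2$.

When $b=1$, hold the stock in step $t$ exactly when $s(w_{t-1})=1$. Under the probability measure with density $W$, the increments are independent signs with mean $1/(2\sqrt T)$. Let $f(\mu)$ be the expectation of $\chi(m^{-1/2}\sum X_t)$ for independent signs with mean $\mu$. Then $f(0)=1/2$ and

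$$f'(\mu)=\frac m2\,\mathbb E\Big[\chi\Big(\frac{S+1}{\sqrt m}\Big)-\chi\Big(\frac{S-1}{\sqrt m}\Big)\Big],$$

where $S$ is the sum of $m-1$ such signs.

For $0\le\mu\le1/(2\sqrt T)$ we have $\mathbb ES^2\le m+m^2/(4T)\le9m/8$. Thus $|S|\le\frac32\sqrt m$ with probability at least $1/2$. On this event the bracket equals $1/(2\sqrt m)$, and it is always nonnegative. It follows that $f'(\mu)\ge\sqrt m/8$ and

$$p_1-\frac12\ge\frac1{16}\sqrt{\frac mT}\ge\frac1{32\sqrt k}.$$

By induction the limit value at the root is $c_k+a_kb$, with

$$a_k\ge\tfrac12(32\sqrt k)^{-k}=\varepsilon^{1/2+o(1)}\ge4\varepsilon .$$

By Lemma 1, for large $K$ the true value is within $a_k/8$ of this with probability at least $0.95$. A successful scheme therefore guesses the root bit with probability greater than $2/3$. By Lemmas 2 and 4 it makes at least

$$\tfrac13\big(\tfrac23m^{1/4}\big)^k\ge T^{c\kappa}$$

calls.

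*Upper bound.* Now put $h:=1/T$ and $k:=\lceil3\kappa\rceil$, so that $12\le k\le T$ for small $\varepsilon$. Define

$$F_t(Y):=\max_i\mathbb E_t[(R^i_{t+1}-1)Y].$$

Then $V_t=\mathbb E_tV_{t+1}+F_t(V_{t+1})$. By (4), $|F_t(1)|\le h$ and

$$|F_t(Y)-F_t(Y')|\le h\,|\mathbb E_t(Y-Y')|+\sqrt{h\operatorname{Var}_t(Y-Y')} . \tag{5}$$

For an adapted process $D$, put $\lambda:=1+2kh$ and

$$q_t(D):=kh(\mathbb E_tD_{t+1})^2+\operatorname{Var}_tD_{t+1},\qquad\|D\|^2:=\mathbb E\sum_{t<T}\lambda^tq_t(D).$$

Suppose that $D_T=0$ and $D_t=\mathbb E_tD_{t+1}+g_t$. Since $kh\le1$, Young's inequality gives

$$D_t^2+q_t(D)\le\lambda\,\mathbb E_tD_{t+1}^2+\frac2{kh}g_t^2 .$$

Suppose further that $g_t=F_t(Y_{t+1})-F_t(Y'_{t+1})+e_t$ with $|e_t|\le\delta h$. By (5), $g_t^2\le3hq_t(Y-Y')+3\delta^2h^2$. Multiplying by $\lambda^t$, summing and using $\lambda^T\le e^{2k}$, we obtain

$$D_0^2+\|D\|^2\le\frac6k\big(\|Y-Y'\|^2+\delta^2e^{2k}\big). \tag{6}$$

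Taking $D=V-1$, $Y=V$, $Y'=1$ and $\delta=1$ shows that $\|V-1\|\le e^k$. These estimates also hold for the problem started at any node.

Set

$$\delta:=\tfrac14\varepsilon e^{-k},\qquad B:=4e^k,\qquad M:=\lceil dTB^2/\delta^2\rceil .$$

We define estimators $\hat V^j$ recursively, with $\hat V^0:=1$. To evaluate $\hat V^j$ at a node of date $t$, sample one scenario from it. At each node of that scenario with date $u\in\{t,\dots,T-1\}$, draw $M$ independent children and evaluate $\hat V^{j-1}$ independently at each. With $l$ indexing the children, put

$$\hat F_u:=\max_i\frac1M\sum_{l=1}^M(R^{i,l}_{u+1}-1)\hat V^{j-1,l}_{u+1},\qquad\hat V^j_t:=1+\sum_{u=t}^{T-1}\hat F_u .$$

Let $V^j_t$ be the mean of $\hat V^j_t$ given the node. We prove by induction, for every starting node, that $\hat V^j$ has second moment at most $B^2$ and that

$$\|V-V^j\|^2\le e^{2k}\big((6/k)^j+\delta^2\big). \tag{7}$$

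Both statements hold for $j=0$. Assume them for $j-1$. Bounding a maximum of $d$ squared errors by their sum gives

$$\mathbb E_u\big|\hat F_u-F_u(V^{j-1}_{u+1})\big|^2\le dhB^2/M\le\delta^2h^2. \tag{8}$$

Since $V^j_t=\mathbb E_tV^j_{t+1}+\mathbb E_t\hat F_t$, inequality (6) applies with $D=V-V^j$, $Y=V$ and $Y'=V^{j-1}$. Because $k\ge12$, it yields (7), and the same bound for $(V_0-V_0^j)^2$.

For the second moment, write

$$\hat F_u=F_u(1)+\big[F_u(V^{j-1}_{u+1})-F_u(1)\big]+\big[\hat F_u-F_u(V^{j-1}_{u+1})\big].$$

The first terms sum to at most $1$ in absolute value. By (8), the third terms have a sum of $L^2$ norm at most $\delta$. By (5) and the Cauchy–Schwarz inequality, the second terms have a sum of $L^2$ norm at most

$$\sqrt2\,\|V^{j-1}-1\|\le\sqrt2(1+\sqrt2)e^k .$$

Thus $\hat V^j$ has $L^2$ norm at most $3+3.5e^k\le B$, which completes the induction.

For small $\varepsilon$, the choice of $k$ now gives

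$$|\pi_0-V^k_0|\le(6e^2/k)^{k/2}+\varepsilon/4\le\varepsilon/2 .$$

By Chebyshev's inequality, the average of $\lceil16B^2/\varepsilon^2\rceil$ independent copies of $\hat V_0^k$ is within $\varepsilon$ of $\pi_0$ with probability at least $3/4$. The branching structure is fixed in advance, and each copy uses at most $(3TM)^k$ calls. Since $e^k$, $d$ and $1/\varepsilon$ are all at most $T$, the total is at most $T^{C\kappa}$. $\square$

## 6. CONCLUSION

Sequential sampling can improve on every fixed scenario tree by a superpolynomial factor. In Theorem 1 it does so by locating the date after which a relevant quantity has ceased to be random. The search for that date cannot be avoided, and its cost multiplies from round to round. As a result, three controlled states already exclude a polynomial scheme for the value, the first decision or the EVPI. For the investment problem of §5, sequential sampling can change only the constant in the exponent.

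These are worst-case results for arbitrarily dependent data. They do not preclude efficient methods for smooth low-dimensional factor models such as the one simulated in [7], and we do not claim that the particular EVPI rules of [7] attain the gain in Theorem 1. The upper bounds of that theorem hold for the class constructed there. We have not determined the worst-case order over all three-state programmes, nor whether two states are enough for a superpolynomial lower bound.
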